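# ANY $n$ DISTINCT CAPACITIES HAVE A DEMAND WHOSE INTEGER KNAPSACK COVER POLYHEDRON HAS $2^{n^{\Omega(1)}}$ FACETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the facets of the convex hull of $\{x\in\mathbb Z^n_+ : cx\ge b\}$ when the capacities $c_1<\dots<c_n$ are fixed positive integers and the demand $b$ varies. We prove that, for sufficiently large $n$, every such capacity vector has a demand that gives at least $2^{n^{1/25}}$ facets. So no special class of distinct capacities admits a description of polynomial size, in the original variables, for all demands. For every such vector whose entries have $n^{o(1)}$ bits, we show that the largest number of facets over all demands is $2^{n^{1+o(1)}}$.

**Key words.** integer knapsack cover polyhedron, number of facets, lower bounds, sumsets

**AMS subject classifications.** 90C10, 90C57, 52B05

## 1. Introduction

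Let $N=\{1,\dots,n\}$ be a set of items with positive integer capacities $c_1<\dots<c_n$. For a positive integer demand $b$, let
$$X_b=\Big\{x\in\mathbb Z^n_+:\ \sum_{i\in N}c_ix_i\ge b\Big\}.$$
The *integer knapsack cover polyhedron* is $PX_b=conv(X_b)$. A facet is *nontrivial* if it is not defined by a nonnegativity constraint. We denote the number of nontrivial facets by $f(c,b)$ and study
$$F(c)=\max_{b\ge1}f(c,b).$$
Repeated capacities create no additional nontrivial facets (Mazur [10]), which is why we take the capacities to be distinct. We do not require $b>c_n$.

Yaman [15] derives lifted rounding and lifted 2-partition inequalities for $PX_b$ and shows that only $O(n)$ and $O(n^2)$ of them, respectively, are nondominated. She proves that the lifted rounding inequalities define facets when $c_1=1$. Chen, Chen, and Dai [2] study sequential lifting for the same polyhedron and give further conditions for facets. Pochet and Wolsey [11] describe $PX_b$ for all demands when each capacity divides the next. Their description uses up to $2^{n-1}$ partition inequalities.

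Thus polynomial families give partial descriptions, and a strong assumption on the capacities gives a complete but exponential one. We ask whether the two advantages can be combined. Is there an assumption on $c$, however restrictive, under which the families of [15] can be extended to a polynomial description for every demand?

The lower bounds that we know do not answer this question, since they concern particular coefficients. Rubin [13] constructs integer hulls of triangles with arbitrarily many facets. Gomory [6] and Aráoz et al. [1] give large families of facets for master problems. Pokutta and Van Vyve [12] construct 0/1 and unbounded knapsack polyhedra with extension complexity $2^{\Omega(\sqrt n)}$, and the preprint [17] obtains a linear exponent in the 0/1 case.

In this paper, we prove that the answer is negative. For sufficiently large $n$ and *every* $c$, we have $F(c)\ge 2^{n^{1/25}}$ (Theorem 2). If $c_n$ has $L$ bits, then $\log_2(F(c)+1)$ lies between $\Omega(n/L^{10})$ and $O(nL^2)$ (Theorem 1). For $L=n^{o(1)}$, this gives $F(c)=2^{n^{1+o(1)}}$, whatever the arithmetic structure of the capacities.

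The proof rests on a dichotomy. If short sums of capacities often nearly coincide, then we find a demand that can be covered in many nearly independent ways, and each of them doubles the number of facets. Otherwise, the capacities have many different sums or many different scales. We then use the two closest capacities to imitate a continuous variable, and we show that its lower envelope has many pieces.

The paper is organized as follows. Section 2 contains general results and the upper bound. In section 3, we introduce fans and derive facets from them. In section 4, we show what happens when there is no fan, and we prove Theorem 1. Sections 5 and 6 treat the imitated continuous variable. We prove Theorem 2 in section 7 and conclude in section 8.

## 2. General results

We write $cx$ for the inner product, $e_i$ for a unit vector, and $s^+=\max\{s,0\}$. For a nonnegative vector $x$, let $|x|=\sum_i x_i$. Vectors indexed by a subset are extended by zeros.

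The polyhedron $PX_b$ has recession cone $\mathbb R^n_+$. A nontrivial facet-defining inequality $\gamma x\ge\gamma_0$ therefore has $\gamma\ge0$ and $\gamma_0>0$. As $\lceil b/c_i\rceil e_i\in X_b$, all of its coefficients are positive. For $J\subseteq N$, the convex hull of the points of $X_b$ supported in $J$ is the face of $PX_b$ on which $x_i=0$ for $i\notin J$.

**Lemma 1.** *Let $\alpha x\ge\alpha_0$ be valid for the points of $X_b$ supported in $J$, and let $Z$ be a set of such points at which it is tight. Let $i,i'\in J$ with $\alpha_{i'}>\alpha_i$, and suppose that $z_{i'}>0$ for some $z\in Z$. Then $PX_b$ has a nontrivial facet-defining inequality $\gamma x\ge\gamma_0$ that is tight on $Z$ and has $\gamma_{i'}>\gamma_i$.*

*Proof.* By linear programming duality, $\alpha=\sum_k\theta_k\gamma^k+\mu$ on $J$ and $\alpha_0\le\sum_k\theta_k\gamma^k_0$. Here $\theta_k>0$, $\mu\ge0$, and the inequalities $\gamma^kx\ge\gamma^k_0$ define nontrivial facets. All of them are tight on $Z$, and $\mu_{i'}=0$. Hence $\sum_k\theta_k(\gamma^k_{i'}-\gamma^k_i)=\alpha_{i'}-\alpha_i+\mu_i>0$. ∎

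A set or vector of positive integers is *$\kappa$-narrow* if its maximum is at most $1+1/\kappa$ times its minimum. A *dyadic interval* is an interval $[2^i,2^{i+1})$. For integer $\kappa$, a set that meets at most $S$ dyadic intervals has a $\kappa$-narrow subset containing at least a fraction $1/(S\kappa)$ of its elements. To see this, cut each interval into $\kappa$ equal parts.

**Lemma 2.** *Let $r\in\mathbb Z^J_{++}$ be $\kappa$-narrow with minimum $q$. Let $x,z\in\mathbb Z^J_+$ with $|z|\le\kappa/2$, and let $k=|x|-|z|$. Then $|rx-rz|\ge |k|q/2$.*

*Proof.* If $k\ge1$, then $rx\ge|x|q$ and $rz\le|z|q+q/2$. If $k\le-1$, then $rz\ge|z|q$ and $rx\le|x|q+q/2$. ∎

Let $L=\lfloor\log_2c_n\rfloor+1$. The upper bound uses the support argument of Eisenbrand and Shmonin [3].

**Proposition 1.** *For every $b$, $f(c,b)\le2^{5nL^2}$.*

*Proof.* Let $x$ be a vertex of $PX_b$. No nonzero integer vector $w$ satisfies $cw=0$ and $x\pm w\ge0$. Taking $w=c_je_i-c_ie_j$ shows that at most one entry of $x$ is as large as $c_n$. Also, distinct subsets of the support of $x$ have distinct total capacities. As $nc_n+1\le2^{2L}$, the support has at most $2L$ elements.

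If $x_i\ge1$, then $x-e_i\notin X_b$, so a largest entry of $x$ is determined by the other entries. Thus there are at most $n(nc_n+1)^{2L}\le2^{5L^2}$ vertices. A nontrivial facet is bounded and is determined by $n$ of them. ∎

## 3. Fans

Let $K\ge3$ and $\delta\ge1$ be integers, and let $\Delta=5K\delta$. A *block* $u$ is a set of at least two items. We denote its smallest and largest items by $u^-$ and $u^+$. Its *position* is $s_u=c_{u^-}$, and its *width* is $c_{u^+}-c_{u^-}$.

A *$(K,\delta)$-system* is a family $U$ of at least two blocks with the following properties:

- The capacities of all items in the blocks form a $4K$-narrow set.
- All widths lie in $[\delta,2\delta)$.
- The positions of distinct blocks differ by more than $\Delta$.

The blocks of a system are disjoint, and their capacities exceed $4K\Delta$. The *profile* of a vector $x\ge0$ supported in the blocks is the vector $y$ with $y_u=\sum_{i\in u}x_i$ for $u\in U$. It satisfies
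$$sy\le cx\le sy+2\delta|y|.\tag{1}$$

**Lemma 3.** *Let $J\subseteq N$ have $4K$-narrow capacities whose positive differences meet at most $S$ dyadic intervals. Let $\nu,M\ge2$ be integers with $|J|\ge\nu S(5K+1)M$. Then $J$ contains a $(K,\delta)$-system of $M$ blocks with $\nu$ items each, where $\delta$ is a difference of two capacities in $J$.*

*Proof.* Form $S(5K+1)M$ disjoint blocks of $\nu$ consecutive items of $J$. Some $(5K+1)M$ of them have widths in the same dyadic interval. Let $\delta$ be the least of these widths, and keep every $(5K+1)$st of these blocks in increasing order. ∎

An *$m$-fan* in $U$ consists of disjoint sets $A,V\subseteq U$, a block $a\in A$, integers $b$ and $k\le K+1$, and vectors
$$y^i=\tau^i+e_{u_i}+e_{v_i},\qquad |y^i|=k,\qquad i=1,\dots,m.$$
Here $\tau^i\in\mathbb Z^A_+$, $\tau^i_a\ge1$, and the $m$ sets $\{u_i,v_i\}$ partition $V$. We allow $u_i=v_i$. We require the following.

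(F1) $b-\delta\le sy^i<b$ for all $i$.

(F2) The $y^i$ are the only vectors $y\in\mathbb Z_+^{A\cup V}$ with $|y|=k$, $\sum_{v\in V}y_v\le2$, and $|sy-b|\le\Delta-\delta$.

Fans are a numerical analogue of matching minors of clutters, which force large blockers (see Yolov [16]). Counting facets through pairwise conflicts is a standard technique; see, e.g., [4, 8].

**Proposition 2.** *If $U$ contains an $m$-fan, then $F(c)\ge2^m-1$.*

*Proof.* We use the demand $b$ of the fan. Let $x^i$ be the vector with profile $y^i$ that uses only the smallest item of each block. Let $h_u=e_{u^+}-e_{u^-}$, and define
$$z^{i,0}=x^i+h_a,\qquad z^{i,1}=x^i+h_{u_i}+h_{v_i}.$$
By (F1), both vectors have total capacity in $[b,b+4\delta)$. The vectors $x^i+h_{u_i}$ and $x^i+h_{v_i}$ also belong to $X_b$, whereas $x^i$ does not. Since
$$z^{i,0}+z^{i,1}=(x^i+h_{u_i})+(x^i+h_{v_i})+h_a,\tag{2}$$
no valid inequality with $\gamma_{a^+}>\gamma_{a^-}$ is tight at both $z^{i,0}$ and $z^{i,1}$.

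Fix $\epsilon\in\{0,1\}^m$ with at least one zero entry, and let $z^i=z^{i,\epsilon_i}$. Let $J$ consist of $a^+$, the items $u^-$ for $u\in A$, and the items used by $z^1,\dots,z^m$. It contains exactly one item of each block of $V$.

Define $\beta$ to be $(12\delta+b-cz^i)/2\ge4\delta$ on the items of $J$ in $u_i\cup v_i$, and zero elsewhere. The inequality
$$cx+\beta x\ge b+12\delta\tag{3}$$
is tight at every $z^i$. We show that it holds for each $x\in X_b$ supported in $J$. Let $y$ be the profile of $x$.

- If $\sum_{v\in V}y_v\ge3$, then $\beta x\ge12\delta$.
- If $|x|\ne k$, then $|cx-cz^1|\ge\Delta$ by Lemma 2. As $cx>cz^1-4\delta$, we get $cx\ge b+\Delta\ge b+12\delta$.
- If $y=y^i$, then $x=z^i+jh_a$ for an integer $j$. Nonnegativity of $x$ and infeasibility of $x^i$ imply $j\ge0$, so (3) holds.
- In the remaining case, (F2) gives $|sy-b|>\Delta-\delta$. By (1), $sy\ge b-2(K+1)\delta\ge b-(\Delta-\delta)$. Hence $cx\ge sy>b+\Delta-\delta\ge b+12\delta$.

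By Lemma 1, some nontrivial facet-defining inequality with $\gamma_{a^+}>\gamma_{a^-}$ is tight at $z^1,\dots,z^m$. By (2), different vectors $\epsilon$ give different facets. ∎

## 4. Systems without fans

We now show that a large system with no fan has many well-separated sums.

**Proposition 3.** *Let $m\ge1$, and let $U$ be a $(K,\delta)$-system with $|U|\ge15000\,mK^6$ and no $m$-fan. Then the following hold.*

(a) *There are at least $K^K/3$ vectors $y\in\mathbb Z^U_+$ with $|y|=K$ whose values $sy$ pairwise differ by more than $\Delta$.*

(b) *There are distinct blocks $u_0,\dots,u_K$ such that $y^*=e_{u_0}+\dots+e_{u_K}$ is the only nonnegative integer vector $y$ on these blocks with $|y|=K+1$, $y_{u_0}\le1$, and $|sy-sy^*|\le\Delta$.*

*Proof.* Let $M=|U|$, $p=K^2$, and $[p]=\{1,\dots,p\}$. Choose blocks $\omega_1,\dots,\omega_p,u$ independently and uniformly from $U$. For $\tau\in\mathbb Z^p_+$, let $s(\tau)=\sum_i\tau_is_{\omega_i}$.

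A *$j$-word over* $I\subseteq[p]$ is a pair $(\tau,v)$ with $\tau\in\mathbb Z^I_+$, $|\tau|=j$, and $v\in U$. Its *label* is $v$, and its *value* is $s(\tau)+s_v$. It is *isolated over $I$* if its value differs by more than $\Delta$ from that of every other $j$-word over $I$. All 0-words are isolated.

Let $\chi^j=e_1+\dots+e_j$ and $I_j=[p]\setminus\{j+1\}$. For $0\le j<K$, let $E_j$ be the event that

- $(\chi^j,u)$ is isolated over $[p]$,
- $(\chi^j,\omega_{j+1})$ is isolated over $I_j$, and
- $(\chi^{j+1},u)$ is not isolated over $[p]$.

We first show that these events are unlikely, and then that $(\chi^K,u)$ is often isolated.

*Step 1: good triples.* Fix $j$ and the blocks $\omega_i$ for $i\in I_j$. Call $(\tau,v,v')$ *good* if $\tau$ is a 0/1 vector, both $(\tau,v)$ and $(\tau,v')$ are isolated $j$-words over $I_j$, and $s(\tau)+s_v+s_{v'}$ is within $\Delta$ of the value of some $(j+1)$-word over $I_j$.

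The event $E_j$ implies that $(\chi^j,u,\omega_{j+1})$ is good. Indeed, some other $(j+1)$-word has value within $\Delta$ of that of $(\chi^{j+1},u)$. It cannot use index $j+1$, since removing that index once from both words would contradict the isolation of $(\chi^j,u)$. By independence and symmetry,
$$\Pr(E_j)\le\frac{\mathbb E[\text{number of good triples}]}{\binom{p-1}{j}M^2}.\tag{4}$$

For a multiple $b$ of $\delta$, let $G(b)$ be the set of good triples with $s(\tau)+s_v+s_{v'}\in[b-\delta,b)$. Group $(\tau,v,v')$ and $(\tau,v',v)$ into one *class*. If two triples of $G(b)$ share a label, then deleting it leaves two isolated words whose values are within $\delta$, and these words must coincide. So distinct classes have disjoint sets of labels, and $|G(b)|\le M$.

Let $R(b)$ count the $(j+1)$-words over $I_j$ with value within $2\Delta$ of $b$. Let $T(b)$ count the vectors $\tau\in\mathbb Z_+^{I_j}$ with $|\tau|=j+2$ and $|s(\tau)-b|\le2\Delta$. Put $m_j=3mp/(j+2)\ge1$. We claim that
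$$|G(b)|\le M\,T(b)+4m_jR(b).\tag{5}$$

*Step 2: proof of* (5). Suppose that (5) fails. Then $T(b)=0$. Also $G(b)\neq\emptyset$, so $R(b)\ge1$. There are more than $2m_jR(b)\ge m_j+R(b)$ classes. Discard each class that contains the label of a word counted by $R(b)$. More than $m_j$ classes remain, and we build a fan from them.

First let $j\ge1$. As $jm_j/(p-1)\ge m$, some index $i_0$ is used by the vectors $\tau$ of $m$ remaining classes. Let $V$ be the set of their labels, $A=\{\omega_i:i\in I_j\}$, $a=\omega_{i_0}$, and $k=j+2$. Replacing indices by the corresponding blocks turns these classes into vectors $y^1,\dots,y^m$ that satisfy (F1).

The sets $A$ and $V$ are disjoint. Indeed, if a chosen triple $(\tau,v,v')$ had $v=\omega_i$ with $i\in I_j$, then $(\tau+e_i,v')$ would be counted by $R(b)$, and the class would have been discarded.

Consider a vector $y$ satisfying the conditions in (F2), and represent its part on $A$ by indices in $I_j$. Its total on $V$ is not 0, because $T(b)=0$. It is not 1, because of the discarding. So it is 2, and $y$ shares a label with some $y^i$. Deleting this label from both gives two $j$-words whose values are within $\Delta$. One of them is isolated, so $y=y^i$. This proves (F2).

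Now let $j=0$. The classes are disjoint pairs $\{v,v'\}$, and there are at least $m+1$ of them. At most one has $v=v'$, since positions are more than $\Delta$ apart. Choose a class $\{a,\bar a\}$ with $a\ne\bar a$ and $m$ other classes $\{u_i,v_i\}$. Take $A=\{a\}$, $k=3$, $y^i=e_a+e_{u_i}+e_{v_i}$, and demand $b+s_a$. Then (F1) holds.

A vector satisfying the conditions in (F2) has the form $e_a+e_w+e_{w'}$, with $w,w'\in A\cup V$ and $|s_w+s_{w'}-b|\le\Delta-\delta$. So $s_{w'}$ is within $\Delta$ of the position of the partner of $w$ in its class, and $w'$ is that partner. As $\bar a\notin A\cup V$, the vector is one of the $y^i$.

In both cases we have an $m$-fan. This contradiction proves (5).

*Step 3: the events $E_j$ are unlikely.* Each number is within $2\Delta$ of at most $20K+1\le21K$ multiples of $\delta$. Summing (5) over $b$ bounds the number of good triples by
$$21KM\left[\binom{p+j}{j+2}+4m_j\binom{p+j-1}{j+1}\right]\le21KM\binom{p+j-1}{j+1}\frac{14mp}{j+2}.$$
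As $j^2+j\le p$, we also have
$$\frac{\binom{p+j-1}{j+1}}{\binom{p-1}{j}}=\frac{p-1}{j+1}\prod_{i=1}^j\Big(1+\frac{2i-1}{p-i}\Big)\le\frac{p}{j+1}\exp\Big(\frac{j^2}{p-j}\Big)\le\frac{3p}{j+1}.$$
Now (4) gives
$$\sum_{j=0}^{K-1}\Pr(E_j)\le\frac{882\,mK^5}{M}\sum_{j\ge0}\frac1{(j+1)(j+2)}<\frac1{16K}.\tag{6}$$

*Step 4: isolated words.* Let $\theta_j$ be the fraction of $v\in U$ for which $(\chi^j,v)$ is not isolated over $[p]$. Define $\theta'_j$ in the same way over $I_j$. Then $\theta_0=0$, $\theta'_j\le\theta_j$, and $\theta'_j$ does not depend on $\omega_{j+1}$.

Call $(\omega_1,\dots,\omega_p)$ *exceptional* if, for some $j<K$, we have $\theta'_j\le1/(4K)$ and $(\chi^j,\omega_{j+1})$ is not isolated over $I_j$. This has probability at most $K/(4K)=1/4$.

Fix a nonexceptional outcome with $\theta_K>1/(4K)$, and let $t$ be the first index with $\theta_t>1/(4K)$. Then $(\chi^j,\omega_{j+1})$ is isolated over $I_j$ for all $j<t$. So some $E_j$ occurs whenever $(\chi^t,u)$ is not isolated over $[p]$, which has conditional probability greater than $1/(4K)$. By (6), such outcomes have total probability less than $1/4$.

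It follows that $\Pr(\theta_K\le1/(4K))>1/2$. Hence $(\chi^K,u)$ is isolated over $[p]$ with probability greater than $1/3$. By symmetry, there is an outcome in which $(\tau,u)$ is isolated for at least a third of the $\binom pK\ge K^K$ vectors $\tau\in\{0,1\}^p$ with $|\tau|=K$. This proves (a).

Take one such $\tau$, and let $i\ne i'$ be in its support. We have $\omega_i\ne\omega_{i'}$, since otherwise $(\tau+e_i-e_{i'},u)$ has the same value as $(\tau,u)$. We have $u\ne\omega_i$, since otherwise $(\tau+e_i-e_{i'},\omega_{i'})$ has the same value. Let $u_0=u$, and let $u_1,\dots,u_K$ be the blocks selected by $\tau$. Every $y\ne y^*$ on these blocks with $|y|=K+1$ and $y_{u_0}\le1$ is represented by a $K$-word other than $(\tau,u)$. This proves (b). ∎

**Theorem 1.** *There is an absolute constant $C$ such that, for all positive integers $c_1<\dots<c_n$ and $L=\lfloor\log_2c_n\rfloor+1$,*
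$$\frac{n}{CL^{10}}\le\log_2(F(c)+1)\le CnL^2.$$
*In particular, if $L=n^{o(1)}$, then $F(c)=2^{n^{1+o(1)}}$.*

*Proof.* The upper bound follows from Proposition 1. For the lower bound, let $K=L+3$ and
$$m=\left\lfloor\frac{n}{8KL^2(5K+1)\cdot15000K^6}\right\rfloor.$$
As $F(c)\ge1$, we may assume that $m\ge1$. The capacities meet at most $L$ dyadic intervals, and so do their positive differences. Hence there is a $4K$-narrow set of at least $n/(4KL)$ capacities. By Lemma 3 with $\nu=2$, it contains a system of $15000\,mK^6$ blocks.

Sums of $K$ capacities take fewer than $K2^L<K^K/3$ values, so conclusion (a) of Proposition 3 fails. Thus the system contains an $m$-fan, and Proposition 2 gives $F(c)+1\ge2^m$. ∎

## 5. Models of the uncovered demand

To remove the dependence on $L$, we introduce an auxiliary problem. Let $r\in\mathbb Z^J_{++}$, and let $B\ge\max r$ and $d\ge1$ be integers. Define
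$$g(x)=(B-rx)^+,\qquad\Omega=\{x\in\mathbb Z^J_+:rx\le3B\}.$$
A *minorant* is an affine function $\ell$ with $\ell\le g$ on $\mathbb Z^J_+$. As $g$ is bounded there, a minorant has the form $\alpha_0-\alpha x$ with $\alpha\ge0$.

A *$d$-model* of $(r,B)$ is a finite family of affine functions with the following properties.

(M1) Every member $\lambda$ satisfies $\lambda\le g+d$ on $\Omega$.

(M2) For every minorant $\ell$ and every $x\in conv(\Omega)$, some member satisfies $\lambda(x)\ge\ell(x)$.

Applying (M2) at a barycenter and then using (M1), we obtain a third property.

(M3) If a minorant equals $g$ at $h$ points of $\Omega$, then some member satisfies $\lambda\ge g-(h-1)d$ at all of these points.

**Lemma 4.** *Let $h\ge1$ be an integer, and let $x\in\mathbb Z^J_+$ and $\sigma\ge0$ satisfy $\sigma+rx\ge(2h-1)B$. Then $(x,\sigma)$ is a sum of $h$ pairs $(x^l,\sigma_l)$ with $x^l\in\mathbb Z^J_+$ and $\sigma_l\ge g(x^l)$. Consequently, $\sigma+\alpha x\ge h\alpha_0$ for every minorant $\alpha_0-\alpha x$.*

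*Proof.* The case $h=1$ is clear. For $h\ge2$, take items out of $x$ one at a time, followed by part of $\sigma$ if necessary, until the amount taken reaches $B$. This amount is at most $2B$, and induction applies to the rest. The last statement follows by summing $\sigma_l+\alpha x^l\ge\alpha_0$. ∎

**Proposition 4.** *In each of the following cases, $(r,B)$ has a $d$-model with at most $F(c)+1$ members.*

(i) *$J\subseteq N\setminus\{1\}$, $r_i=c_i$ for $i\in J$, and $d=c_1$.*

(ii) *$J\subseteq N\setminus\{a,a'\}$ for items $a,a'$ with $d=c_{a'}-c_a$, the differences $c_i-c_a$ for $i\in J$ all have the same sign, $r_i=|c_i-c_a|\ge d$, and $6B<c_a$.*

*Proof.* We construct a demand $b$ and an affine map $P:\mathbb R^J\times\mathbb R\to\mathbb R^n$ such that only one coordinate of $P(x,\sigma)$ increases with $\sigma$ and the following hold.

(P1) For each $x\in\Omega$, there is $\sigma\le g(x)+d$ with $P(x,\sigma)\in X_b$.

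(P2) If $P(x,\sigma)\in PX_b$, then $\sigma\ge\ell(x)$ for every minorant $\ell$.

Given such a map, substitute it into the nontrivial facet-defining inequalities and the nonnegativity constraints of $PX_b$. At most $F(c)+1$ of the resulting inequalities have a positive coefficient of $\sigma$. Write them as $\sigma\ge\lambda(x)$. These functions satisfy (M1) by (P1). For $x\in conv(\Omega)$, the set of $\sigma$ with $P(x,\sigma)\in PX_b$ is nonempty by (P1) and bounded below by (P2). Its minimum is $\max_\lambda\lambda(x)$, so (P2) gives (M2).

In case (i), take $b=B$ and $P(x,\sigma)=x+(\sigma/d)e_1$. Property (P1) holds with $\sigma=d\lceil g(x)/d\rceil$. The points of $X_b$ supported in $J\cup\{1\}$ satisfy $\sigma\ge g(x)\ge\ell(x)$, which gives (P2).

In case (ii), let $\pm$ denote the common sign. Put $H=\lfloor5B/d\rfloor+1$, $b=Hc_a\pm B$, and
$$P(x,\sigma)=x+ye_{a'}+\Big(H-y-\sum_{i\in J}x_i\Big)e_a.$$
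Here $y$ is defined by $\sigma=dy$ for the positive sign, and by $\sigma=dy+B-rx$ for the negative sign.

For $x\in\Omega$, the least integer $y\ge0$ for which $cP\ge b$ satisfies $y<2B/d+1$ and gives $\sigma\le g(x)+d$. As $|x|\le3B/d$, we have $y+|x|\le H$. This proves (P1).

For (P2), consider a point of $X_b$ supported in $J\cup\{a,a'\}$. Let $x$ be its part on $J$, let $y$ be its entry at $a'$, and let $H+k$ be its total number of items. Define $\sigma$ as above. Any $P(x,\sigma)\in PX_b$ is a convex combination of such points in which $k$ has average zero.

For the negative sign, the cover constraint reads $kc_a+\sigma\ge0$. If $k<0$, then $y\le H-1$ and $\sigma\le6B<c_a$, which is impossible. So only points with $k=0$ occur in the combination. They satisfy $\sigma\ge0$ and $\sigma\ge B-rx$, and (P2) follows.

For the positive sign, the cover constraint reads $\sigma+rx\ge B-kc_a$. Let $\ell=\alpha_0-\alpha x$. As $\sigma\ge0$, we may assume that $\alpha_0\ge0$. Then
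$$\sigma+\alpha x+\alpha_0k\ge\alpha_0.$$
This is clear for $k\ge1$. For $k\le0$, it follows from Lemma 4 with $h=1-k$. Averaging gives (P2). ∎

## 6. Lower bounds for models

We give three situations in which every model is large. In the first, the entries of $r$ have many scales. The construction is a version, with errors, of the recursion behind the partition inequalities of [11].

**Lemma 5.** *Suppose that a set of integers, all at least $d$, meets more than $8m$ dyadic intervals, where $m\ge1$. Then there are a vector $r$ of distinct elements of the set and a value $B\le2\max r$ such that every $d$-model of $(r,B)$ has at least $2^m$ members.*

*Proof.* Using every fourth of the intervals, choose $2m+1$ elements with consecutive ratios at least 8. Let $r_0<\dots<r_m$ be the last $m+1$ of them. Then $r_0\ge8^md>(3m+3)d$. Put $B_i=r_0+\dots+r_i$, $B=B_m$, and $r=(r_1,\dots,r_m)$. For $i\ge1$, we have $5B_{i-1}\le B_i\le2r_i$. Let $g_i$ be the function $g$ associated with $(r_1,\dots,r_i)$ and $B_i$, so that $g_i(x)=g(x,1,\dots,1)$.

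Fix $\epsilon\in\{0,1\}^m$. We construct minorants $A_i-\sum_{l\le i}\alpha_lx_l$ of $g_i$, starting with the constant $A_0=r_0$. At step $i$, let
$$H_i=\min\{\alpha x+(B_i-rx)^+:x\in\mathbb Z^{i-1}_+\}.$$
As $\alpha\ge0$, the minimum is attained at a point $\bar x^i$ with $r\bar x^i<B_i+r_{i-1}$. Lemma 4 gives $H_i\ge3A_{i-1}$. Set $\alpha_i=A_{i-1}$ if $\epsilon_i=0$ and $\alpha_i=H_i-A_{i-1}$ if $\epsilon_i=1$, and let $A_i=A_{i-1}+\alpha_i$.

The new function is a minorant of $g_i$. For $x_i=0$, this follows from $A_i\le H_i$. For $x_i=1$, it follows by induction. For $x_i\ge2$, it follows from $A_i\le2\alpha_i$.

The final minorant equals $g$ at the all-ones vector $\mathbf 1$. For each $i$, it also equals $g$ at $(0,2,1,\dots,1)$ if $\epsilon_i=0$ and at $(\bar x^i,0,1,\dots,1)$ if $\epsilon_i=1$, where the first component is a vector of length $i-1$. These points, and all points used below, lie in $\Omega$. By (M3), some member $\lambda_\epsilon$ is at least $g-md$ at these $m+1$ points.

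Suppose that $\lambda_\epsilon=\lambda_{\epsilon'}=\lambda$, with $\epsilon_i=0$ and $\epsilon'_i=1$. Write $\lambda(x,k)$ for $\lambda(x,k,1,\dots,1)$, where $x\in\mathbb Z^{i-1}_+$. Let $x$ be the point $\bar x^i$ constructed for $\epsilon'$, and let $\sigma=(B_i-rx)^+$. Then
$$\lambda(0,2)\ge-md,\qquad\lambda(x,0)\ge\sigma-md.$$
Apply Lemma 4 to $g_{i-1}$ to split $(x,\sigma)$ into three pairs $(x^l,\sigma_l)$. By (M1), $\lambda(x^l,1)\le\sigma_l+d$. As $\lambda$ is affine,
$$\lambda(0,1)=\sum_{l=1}^3\lambda(x^l,1)-\lambda(x,0)-\lambda(0,2)\le(2m+3)d.$$

If $i=1$, then the point $(0,1)$ is $\mathbf 1$. If $i\ge2$, then $\mathbf 1$ is the midpoint of $(0,1)$ and $((2,\dots,2),1)$. At the latter point $g=0$, so $\lambda\le d$ there. In both cases, $\lambda(\mathbf 1)\le(2m+3)d$. This contradicts $\lambda(\mathbf 1)\ge r_0-md$. Hence the $2^m$ functions $\lambda_\epsilon$ are distinct. ∎

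In the next two proofs, we write $\tilde\phi(x)=2\phi(x)+rx-B$ for any function $\phi$. Then $\tilde g(x)=|rx-B|$. An affine function $\ell$ is a minorant if and only if $\tilde\ell\le\tilde g$ on $\mathbb Z^J_+$.

In the second situation, the differences have many scales. We separate these scales by simultaneous Diophantine approximation, in the manner of Frank and Tardos [5].

**Lemma 6.** *Let $t=6m$, $\Lambda=128t$, and $\Gamma=2\Lambda^{2t}$. Suppose that a $4t$-narrow set has differences $d_1,\dots,d_{t+1}$ with $d_1\ge20d$ and $d_{j+1}\ge\Gamma d_j$. Then there are a vector $r$ of distinct elements of the set and a value $B\le12m\max r$ such that every $d$-model of $(r,B)$ has at least $2^m$ members.*

*Proof.* Let $r$ list at most $2t$ elements that realize $d_1,\dots,d_t$. Choose differences $h^j$ of two unit vectors with $rh^j=d_j$. Let $z=\mathbf 1$, $B=rz$, and $q=\min r$. By narrowness, $q\ge d_{t+1}$.

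By Dirichlet's theorem (see [14]), for each $j\le t$ there is an integer $k_j\in[1,\Lambda^{2t}]$ such that every $k_jr_i/d_{j+1}$ is within $1/\Lambda$ of an integer. With $\eta_j=d_{j+1}/k_j$, we obtain
$$r=\eta_jv^j+\rho^j,\qquad v^j\text{ integral},\qquad\|\rho^j\|_\infty\le\eta_j/\Lambda,\qquad2d_j\le\eta_j\le d_{j+1}.$$
In particular, $\eta_{j+1}\ge2\eta_j$. Let $\rho^0=0$. For $\epsilon\in\{-1,1\}^t$, define
$$\beta=\frac45\sum_{j=1}^t\epsilon_j(\rho^j-\rho^{j-1}).$$
We show that $|\beta w|\le|rw|$ whenever $w=x-z$ for a nonnegative integer vector $x$.

Suppose first that $|x|=|z|$. Then $\|w\|_1\le4t$, so $|\rho^jw|\le\eta_j/32$. Let $i$ be the first index with $|rw|\le\eta_i/2$. If there is none, let $i=t+1$ and $\epsilon_i=0$. For $j\ge i$, the integer $v^jw$ has absolute value less than 1, so $\rho^jw=rw$. Therefore
$$\Big|\frac54\beta w-\epsilon_i\,rw\Big|\le2\sum_{1\le j<i}\frac{\eta_j}{32}\le\frac{|rw|}4.$$
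This gives $|\beta w|\le|rw|$. For $w=h^j$ we have $i=j$, so it also gives $\epsilon_j\beta h^j\ge3d_j/5$.

Suppose next that $k=|x|-|z|\ne0$. Then $\|w\|_1\le5t|k|$ and $\|\beta\|_\infty\le4q/\Lambda$. Hence $|\beta w|\le|k|q/2\le|rw|$ by Lemma 2.

Thus $\tilde\ell(x)=\beta(x-z)$ defines a minorant. Apply (M2) at the convex combination of the points $z+\epsilon_jh^j\in\Omega$ with weights proportional to $1/d_j$. We obtain a member $\lambda$ with
$$\sum_{j=1}^t\frac{\tilde\lambda(z+\epsilon_jh^j)}{d_j}\ge\frac{3t}5.\tag{7}$$

Now fix $\lambda$, and write $\tilde\lambda(z\pm h^j)/d_j=\mu_j\pm\pi_j$. By (M1) at $z$ and at $z\pm h^j$, we have $\mu_j\le1/10$ and $\mu_j+|\pi_j|\le11/10$. Let $\pi'_j$ be the point of $[-1,1]$ nearest to $\pi_j$. Then $\mu_j+\epsilon_j\pi_j\le1/10+\epsilon_j\pi'_j$ for both signs. So (7) implies $\sum_j\epsilon_j\pi'_j\ge t/2$.

By Hoeffding's inequality [7], this holds for at most a fraction $e^{-t/8}$ of the vectors $\epsilon$. Hence the model has at least $e^{t/8}\ge2^m$ members. ∎

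In the third situation, the blocks of Proposition 3(b) have many different sums. As in the continuous cover inequalities of Marchand and Wolsey [9], the residual demand then appears in a coefficient.

**Lemma 7.** *Let $u_0,\dots,u_K$ be as in Proposition 3*(b), *and let $J$ be their union. Let $r\in\mathbb Z^J_{++}$ be $4K$-narrow, and suppose that $r_i-c_i$ or $r_i+c_i$ is constant on $J$. Suppose that there are $D\ge1$ vectors $w$, each consisting of one item from each of $u_1,\dots,u_K$, whose values $cw$ pairwise differ by more than $4d$. Then, for some $B\le(K+1)\max r$, every $d$-model of $(r,B)$ has at least $D/(2K)$ members.*

*Proof.* Note that $|rx-rx'|=|cx-cx'|$ whenever $|x|=|x'|$. Let $\{i_0,i_1\}=\{u_0^-,u_0^+\}$, with $r_{i_0}<r_{i_1}$. The values $rw$ lie in a half-open interval of length $2K\delta$. So we can choose $B$ such that at least $D/(2K)$ of the vectors satisfy
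$$\rho_w:=B-rw-r_{i_0}\in[1,\delta].$$

Fix such a $w$, and let $z^l=w+e_{i_l}$ for $l=0,1$. Then $rz^0<B\le rz^1$, so $\max r\le B\le(K+1)\max r$. Also $g(z^0)=\rho_w$ and $g(z^1)=0$. Put $\beta_l=4\delta-|rz^l-B|\ge2\delta$. We claim that
$$4\delta-\beta_0x_{i_0}-\beta_1x_{i_1}\le|rx-B|\tag{8}$$
for all nonnegative integer $x$ that use only $i_0$, $i_1$, and the items of $w$.

Equality holds at $z^0$ and $z^1$, and the claim is clear if $x_{i_0}+x_{i_1}\ge2$. For any other $x$, it suffices to show that $|rx-rz^0|\ge5\delta$. If $|x|\ne K+1$, this follows from Lemma 2, because narrowness gives $\min r>4K\Delta$. If $|x|=K+1$, then the profile of $x$ is not $y^*$. In this case, Proposition 3(b) and (1) give
$$|rx-rz^0|>\Delta-2(K+1)\delta\ge5\delta.$$

Define $\ell$ on these items by letting $\tilde\ell$ be the left-hand side of (8). Give every other item of $J$ the coefficient $-B$ in $\ell$. As $0\le g\le B$, the result is a minorant. It equals $g$ at $z^0$ and $z^1$, which lie in $\Omega$.

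By (M1) and (M3), some member $\lambda$ is within $d$ of $g$ at both points. So its coefficient of $x_{i_0}$ minus its coefficient of $x_{i_1}$ is within $2d$ of $\rho_w$. The numbers $\rho_w$ are more than $4d$ apart, and hence different vectors $w$ give different members. ∎

## 7. Arbitrary capacities

**Theorem 2.** *There is an absolute constant $n_0$ with the following property. For every $n\ge n_0$ and all positive integers $c_1<\dots<c_n$, there is a demand $b$ such that $PX_b$ has at least $2^{n^{1/25}}$ nontrivial facets.*

*Proof.* Let $m\ge3$ be an integer, and assume that $F(c)+1<2^m$. We prove that $n=O(m^{24}\log^2m)$, with an absolute constant. For $m=\lceil n^{1/25}\rceil+1$ and large $n$, this bound fails, and the theorem follows.

Let $K=6m$ and $\kappa=100m$. By Proposition 2, no $(K,\delta)$-system contains an $m$-fan. The models supplied by Proposition 4 have fewer than $2^m$ members.

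*Step 1: a narrow set.* By Proposition 4(i) and Lemma 5, the capacities $c_2,\dots,c_n$ meet at most $8m$ dyadic intervals. So some set $J_0$ of at least $(n-1)/(8m\kappa)$ items has $\kappa$-narrow capacities. We may assume that $|J_0|\ge3$.

Choose $a<a'$ in $J_0$ to minimize $d=c_{a'}-c_a$. Let $J_1$ be the larger of the sets $\{i\in J_0:i<a\}$ and $\{i\in J_0:i>a'\}$. For $i\in J_1$, let $r_i=|c_i-c_a|$, so that $d\le r_i\le c_a/\kappa$. As $72m<\kappa$, Proposition 4(ii) applies to every subset of $J_1$ whenever $B\le12m\max r$. This covers all values of $B$ in Lemmas 5–7.

By Lemma 5, the numbers $r_i$ meet at most $8m$ dyadic intervals. Hence $r$ is $\kappa$-narrow on a set $J_2\subseteq J_1$ with
$$n=O\big(m^4(|J_2|+1)\big).\tag{9}$$

*Step 2: few scales.* On $J_2$, the vectors $c$ and $r$ have the same positive differences, and these are at least $d$. Let $h=\lceil\log_2\Gamma\rceil+1$, with $\Gamma$ as in Lemma 6. The differences meet at most
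$$S=(6m+1)h=O(m^2\log m)$$
dyadic intervals. Otherwise, we could choose $6m+2$ differences with consecutive ratios at least $\Gamma$. After discarding the first, Lemma 6 would contradict Proposition 4(ii).

*Step 3: the size of $J_2$.* Let $M=15000\,mK^6$ and $W=S(5K+1)M=O(m^{10}\log m)$. We claim that $|J_2|<2W^2$, which together with (9) completes the proof.

Suppose not. By Lemma 3, $J_2$ contains a system of $M$ blocks with $2W$ items each. Let $u_0,\dots,u_K$ be given by Proposition 3(b). For $l=1,\dots,3m$ in turn, try to choose an offset $o_l=c_i-s_{u_l}$, with $i\in u_l$, so that the $2^l$ subset sums of $o_1,\dots,o_l$ pairwise differ by more than $4d$.

Suppose that all $3m$ steps succeed. In each block $u_l$ with $l\le3m$, take either the chosen item or $u_l^-$. In the other blocks $u_l$ with $l\ge1$, take $u_l^-$. Then Lemma 7 applies with $D=2^{3m}$. As $2^{3m}/(12m)\ge2^m$, this contradicts Proposition 4(ii).

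So the process fails at some $l\le3m$. Every offset in $u_l$ is then within $4d$ of a combination of $o_1,\dots,o_{l-1}$ with coefficients in $\{-1,0,1\}$. Therefore the sums of $K$ capacities from $u_l$, with repetitions allowed, lie in at most $(2K+1)^{3m}$ intervals of length $8Kd$.

The block $u_l$ has $2W$ items. By Lemma 3 with $\nu=2$, it contains a $(K,\delta')$-system of $M$ blocks, with $\delta'\ge d$. By Proposition 3(a), at least $K^K/3$ of these sums are pairwise more than $5Kd$ apart. Each interval of length $8Kd$ contains at most two of them. Hence
$$\frac{K^K}3\le2(2K+1)^{3m}\le2\Big(\frac{K^2}2\Big)^{3m}=2^{1-3m}K^K,$$
which is false. ∎

## 8. Conclusion

We showed that, for large $n$, any $n$ distinct capacities have a demand with at least $2^{n^{1/25}}$ facets. The polynomial families of [15] therefore cannot be extended to a polynomial description that works for all demands. This holds under the assumption $c_1=1$, and under any other assumption on the capacities that allows arbitrarily many distinct values.

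For capacities with $n^{o(1)}$ bits, Theorem 1 determines the exponent of $n$. For arbitrary capacities, Theorem 2 and the description in [11] give, for large $n$,
$$2^{n^{1/25}}\le\min_cF(c)\le2^{n-1}.$$
We have not optimized the exponent $1/25$, and we do not know whether $F(c)\ge2^{\Omega(n)}$ always holds.

Our demands depend on $c$ and may be smaller than $c_n$. The bounds cannot hold for every demand, since a common multiple of the capacities gives a single nontrivial facet. We leave open whether similar bounds hold for most large demands.

## References

[1] J. Aráoz, L. Evans, R. E. Gomory, and E. L. Johnson, *Cyclic group and knapsack facets*, Math. Program., 96 (2003), pp. 377–408.

[2] W.-K. Chen, L. Chen, and Y.-H. Dai, *Lifting for the integer knapsack cover polyhedron*, J. Global Optim., 86 (2023), pp. 205–249.

[3] F. Eisenbrand and G. Shmonin, *Carathéodory bounds for integer cones*, Oper. Res. Lett., 34 (2006), pp. 564–568.

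[4] Y. Faenza and L. Sanità, *On the existence of compact ε-approximated formulations for knapsack in the original space*, arXiv:1503.04717, 2015.

[5] A. Frank and É. Tardos, *An application of simultaneous Diophantine approximation in combinatorial optimization*, Combinatorica, 7 (1987), pp. 49–65.

[6] R. E. Gomory, *Some polyhedra related to combinatorial problems*, Linear Algebra Appl., 2 (1969), pp. 451–558.

[7] W. Hoeffding, *Probability inequalities for sums of bounded random variables*, J. Amer. Statist. Assoc., 58 (1963), pp. 13–30.

[8] V. Kaibel and S. Weltge, *Lower bounds on the sizes of integer programs without additional variables*, Math. Program., 154 (2015), pp. 407–425.

[9] H. Marchand and L. A. Wolsey, *The 0-1 knapsack problem with a single continuous variable*, Math. Program., 85 (1999), pp. 15–33.

[10] D. R. Mazur, *Integer Programming Approaches to a Multi-Facility Location Problem*, Ph.D. thesis, Johns Hopkins University, Baltimore, MD, 1999.

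[11] Y. Pochet and L. A. Wolsey, *Integer knapsack and flow covers with divisible coefficients: Polyhedra, optimization and separation*, Discrete Appl. Math., 59 (1995), pp. 57–74.

[12] S. Pokutta and M. Van Vyve, *A note on the extension complexity of the knapsack polytope*, Oper. Res. Lett., 41 (2013), pp. 347–350.

[13] D. S. Rubin, *On the unlimited number of faces in integer hulls of linear programs with a single constraint*, Oper. Res., 18 (1970), pp. 940–946.

[14] A. Schrijver, *Theory of Linear and Integer Programming*, Wiley, Chichester, 1986.

[15] H. Yaman, *The integer knapsack cover polyhedron*, SIAM J. Discrete Math., 21 (2007), pp. 551–572.

[16] N. Yolov, *Blocker size via matching minors*, arXiv:1606.06263, 2016.

[17] *Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence*, arXiv:2612.35578, 2026.
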